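# A short derivation of the influence function of the partial risk-score estimator of AUC in two-phase studies

Claude

*Autonomous unpublished manuscript*

## Summary

When some of the risk factors in a prediction model are measured only on a sub-sample of a validation cohort, the Area Under the Curve (AUC) has to be estimated from incomplete data. Pal Choudhury, Chaturvedi and Chatterjee (2017) introduced an estimator that recovers information from the remaining subjects through their partial risk-scores. Their main theorem gives its influence function. In this article, we give a short and complete proof of that theorem. We observe that the estimator is exactly a Mann–Whitney statistic with one weight per subject. The theorem then follows from a single lemma on weighted means, applied to the cases and the controls in turn. The expansion requires only elementary moment inequalities and dominated convergence. We also make the regularity conditions explicit. They allow tied risk-scores, covariate-dependent sampling, unbounded sampling weights and a growing number of risk-score categories. Finally, we show by example that the two substantive assumptions behind the original derivation cannot simply be dropped.

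*Key words*: area under the curve, influence function, Mann–Whitney statistic, partial risk-score, two-phase studies

## 1. Introduction

The discriminatory accuracy of a risk prediction model is commonly summarized by the AUC, the probability that a case has a higher risk-score than a control. With complete data, the AUC is estimated by the Mann–Whitney statistic, whose variance follows from the theory of U-statistics (DeLong *and others*, 1988). In a two-phase study, the full risk-score is available only for a sub-sample. For everyone else, only the part of the score that involves phase-I risk factors can be computed.

Several methods address this kind of missing data. Huang (2016) studies inverse probability weighted estimation of the AUC, and Schisterman and Rotnitzky (2001) use auxiliary variables to estimate the mean of a U-statistic. Chen *and others* (2013) construct a Mann–Whitney statistic from covariate-adjusted estimates of two distribution functions. More recently, Zhang *and others* (2026) calibrate the weights of case-control pairs to a phase-I AUC. The estimator considered here is that of Pal Choudhury *and others* (2017), who replace each unobserved comparison by an estimate of its conditional expectation within categories of the partial risk-score. Their Theorem 2.1 states its influence function representation. The accompanying sketch of proof applies a von Mises expansion to each of four types of pairs, linearizes three ratio estimators, and recombines the resulting multiple sums. We are not aware of another proof.

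In this article, we show that the four types of pairs need never be separated. Summing over subjects first turns the estimator into an integral of one weighted empirical distribution against another. We then replace these two distributions by their population versions, one at a time.

The ingredients have precedents. The equivalence between imputation within cells and reweighting is familiar from the mean score method (Reilly and Pepe, 1995) and from fractional hot deck imputation (Kim and Fuller, 2004; Fuller and Kim, 2005). The first half of our lemma is the usual linearization of such cell estimators, written in the augmented form of Robins *and others* (1994). Its second half is the conditioning argument used with sample splitting (see, e.g., Chernozhukov *and others*, 2018), with the split supplied by case-control status. In working with two estimated marginal distributions, we are closest to Chen *and others* (2013). Our contribution is the reduction of the theorem to these elementary facts. No result from the papers above is assumed.

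The rest of the article proceeds as follows. Section 2 defines the estimator and states the conditions and the theorem. Section 3 illustrates the conditions, and Section 4 contains a discussion. The complete proof is in the Supplementary Materials, which follow the references.

## 2. Methods

Let $d=1$ index cases and $d=0$ controls. Group $d$ consists of $N_d$ independent copies of $(Z_d,W_d,R_d)$, the two groups are independent, and $N=N_1+N_0$. Here $Z_d$ contains the phase-I covariates, $W_d$ contains the phase-II covariates, and $R_d$ indicates selection into the second phase. The sampling probability
$$P[R_d=1\mid Z_d,W_d]=\pi_d(Z_d)>0$$
is known, and we abbreviate $\pi_d(Z_{di})$ to $\pi_{di}$. Variables without a subject index refer to a generic case and a generic control, independent of each other and of the data.

For pre-specified coefficients, the partial and full risk-scores are $S_{d,obs}=Z_d\beta_Z$ and $S_d=S_{d,obs}+W_d\beta_W$. The target is $\delta_0=P[S_1>S_0]$. We write $C_d$ for the category $S^c_{d,obs}$ of the partial risk-score. As in the original derivation, $C_d$ is a non-random function of $S_{d,obs}$ with finitely many values, each of positive probability. We allow this function to change with $N$.

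To define the estimator, let a selected subject represent itself, and let an unselected subject be represented by the selected members of its category. Thus subject $k$ represents subject $i$ with weight
$$
\omega_{d,ik}=R_{di}I(k=i)+(1-R_{di})\frac{(R_{dk}/\pi_{dk})\,I(C_{dk}=C_{di})}{\sum_{l=1}^{N_d}(R_{dl}/\pi_{dl})\,I(C_{dl}=C_{di})}.
$$
The two-phase estimator is
$$
\hat\delta_{TPS}=\frac1{N_1N_0}\sum_{i=1}^{N_1}\sum_{j=1}^{N_0}\hat\delta_{ij},\qquad
\hat\delta_{ij}=\sum_{k=1}^{N_1}\sum_{l=1}^{N_0}\omega_{1,ik}\,\omega_{0,jl}\,I(S_{1k}>S_{0l}).\tag{2.1}
$$
If $R_{1i}=R_{0j}=1$, then $\hat\delta_{ij}=I(S_{1i}>S_{0j})$. The other three values of $(R_{1i},R_{0j})$ give the three ratio estimators displayed after equation (2.3) of Pal Choudhury *and others* (2017). For the last of these, note that the double sum in their denominator is a product of two single sums. We read a ratio with zero denominator as zero. The proof shows that the probability of meeting one tends to zero.

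Let $p_0(s)=P[S_0<s]$ and $p_1(t)=P[S_1>t]$. We write $p(\cdot)=E[I(S_1>S_0)\mid\cdot\,]$ for the conditional expectation given the listed variables. For example, $p(S_{d,obs})=E[p_{1-d}(S_d)\mid S_{d,obs}]$. The original theorem defines $\psi_d(S_d)$ by averaging
$$\{1-\pi_d(Z_d)\}\{p(S_d,C_{1-d})-p(C_d,C_{1-d})\}$$
over $(Z_1,Z_0)$ given $C_d$, with the value of $S_d$ held fixed. Since the groups are independent, this average is
$$
\psi_d(S_d)=a_d(C_d)\{p_{1-d}(S_d)-p(C_d)\},\qquad a_d(c)=1-E[R_d\mid C_d=c].\tag{2.2}
$$

The original theorem is stated in terms of $p(S_{d,obs})$, whereas the accompanying variance estimate is computed within categories and so corresponds to $p(C_d)$. To cover both versions, let $V_d$ denote either $S_{d,obs}$ or $C_d$. The loss from categorizing $V_d$ is measured by
$$
\varepsilon_d^2=E\big[\{p(V_d,S_{1-d})-p(C_d,S_{1-d})\}^2\big],\qquad
\rho_d^2=E\big[\{E[R_d\mid V_d]-E[R_d\mid C_d]\}^2\big].
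$$
The original statement does not list its regularity conditions. We use the following, for $d=0,1$.

- **(A1)** $\kappa_d=\sum_c E[1/\pi_d(Z_d)\mid C_d=c]\big/P[C_d=c]$ is $o(N)$.
- **(A2)** $R_d$ and $S_d$ are independent given $V_d$.
- **(A3)** $\varepsilon_d\to0$ and $\varepsilon_d\rho_d=o(N^{-1/2})$.

For fixed categories, (A1) says only that $E[1/\pi_d(Z_d)]<\infty$. With $V_d=S_{d,obs}$, the other two conditions make precise what the original derivation uses. Condition (A2) enters in Step 2 of that derivation, where an expectation weighted by $\pi_d(Z_d)$ is evaluated by integrating the missing score given $S_{d,obs}$ alone. It holds if $\pi_d$ depends only on $S_{d,obs}$. It also holds for arbitrary $\pi_d$ if the missing score is independent of $Z_d$ given $S_{d,obs}$. Condition (A3) quantifies the approximation $p(S_{d,obs},S_{1-d})\approx p(C_d,S_{1-d})$ assumed in their Step 3. Since $\rho_d\le1$, it is weaker than requiring that approximation to be exact, or to have root mean square error $o(N^{-1/2})$. With $V_d=C_d$, (A3) is automatic.

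**Theorem 2.1** *Let $N_1/N\to\lambda\in(0,1)$ and assume (A1)–(A3). Define*
$$
\xi_d=R_d\,p_{1-d}(S_d)+(1-R_d)\,p(V_d)+\frac{R_d}{\pi_d(Z_d)}\,\psi_d(S_d),
$$
*and let $\xi_{di}$ be its value for subject $i$ of group $d$. Then $E[\xi_d]=\delta_0$ and*
$$
\hat\delta_{TPS}-\delta_0=\frac1{N_1}\sum_{i=1}^{N_1}(\xi_{1i}-\delta_0)+\frac1{N_0}\sum_{j=1}^{N_0}(\xi_{0j}-\delta_0)+o_p(N^{-1/2}).\tag{2.3}
$$
*The asymptotic variance is*
$$
\sigma_N^2=\frac1{N_1}E[(\xi_1-\delta_0)^2]+\frac1{N_0}E[(\xi_0-\delta_0)^2],\tag{2.4}
$$
*in the sense that $(\hat\delta_{TPS}-\delta_0)/\sigma_N$ is asymptotically standard normal whenever $\liminf N\sigma_N^2>0$.*

With $V_d=S_{d,obs}$, formulas (2.3) and (2.4) are equations (2.4) and (2.5) of Pal Choudhury *and others* (2017).

## 3. Examples

### 3.1 *Designs that satisfy the conditions*

Suppose here that the sampling probabilities are bounded away from zero.

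*Fixed categories:* Let $\pi_d$ be constant within categories, as in simple case-control sampling or sampling stratified on the categories. Then (A1)–(A3) hold with $V_d=C_d$, whatever the distribution of the risk-scores.

*Increasingly fine categories:* Let $V_d=S_{d,obs}$ have a continuous distribution, divided into $K$ intervals of equal probability, where $K\to\infty$ and $K=o(\sqrt N)$. Then $\kappa_d=O(K^2)$, so (A1) holds. Also $\varepsilon_d\to0$, because on the quantile scale a bounded function is the mean square limit of its averages over $K$ equal intervals. If $\pi_d$ is constant, then (A2) holds and $\rho_d=0$, so the theorem applies without any smoothness. More generally, suppose that (A2) holds and that $E[R_d\mid V_d]$ and $p(V_d,S_{1-d})$ are Lipschitz in the quantile of $V_d$, uniformly in $S_{1-d}$. Then $\varepsilon_d\rho_d=O(K^{-2})$, and the theorem applies when $K/N^{1/4}\to\infty$.

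### 3.2 *Designs that violate the conditions*

*Sampling on a covariate outside the partial risk-score:* In both groups, let $Z$ be Bernoulli$(1/2)$, $S_{obs}=0$ and $S=W=Z$. Take $\pi(1)=3/4$ and $\pi(0)=1/4$. There is one category, and (A1) and (A3) hold, but (A2) fails. Unselected subjects make up half of each group, so the completed score distribution has limiting mass $3/8+1/4=5/8$ at one and $3/8$ at zero. Hence $\hat\delta_{TPS}\to15/64$ in probability, while $\delta_0=1/4$. Since $E[\xi_1]=5/16$ and $E[\xi_0]=3/16$, the right side of (2.3) tends to zero and the left side to $-1/64$. Thus (A2) cannot be omitted.

*Fixed deciles of a continuous score:* In both groups, let $S=S_{obs}$ be uniform on $(0,1)$, take $\pi=1/2$, and use the population deciles. Conditions (A1) and (A2) hold for either choice of $V_d$, and (2.3) holds with $V_d=C_d$. Changing to $V_d=S_{d,obs}$ adds $(1-R_d)\{p(S_{d,obs})-p(C_d)\}$ to $\xi_d$. This term has mean zero and variance $1/2400$, so its averages are not $o_p(N^{-1/2})$. Thus (A3) cannot be omitted either. In this design, the exact influence function is the one with $p(C_d)$.

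## 4. Discussion

Two features make the proof short. First, the weight of a case-control pair is a product of two subject weights, so one lemma replaces the four expansions and three linearizations of the original derivation. Second, the estimated control distribution is independent of the cases. The lemma therefore needs to handle only one function at a time. No uniform limit theorem is required, and neither is the Hadamard differentiability used by the functional delta method (van der Vaart, 1998, Chapter 20).

The argument also describes the estimator when the categories are coarse. Under (A1) alone, it gives an influence function representation (S.8) about an explicit value $\delta^*$. Under (A2), the difference between $\delta^*$ and the true AUC is at most $2\varepsilon_1\rho_1+\varepsilon_0\rho_0$.

Like the original derivation, ours treats the sampling probabilities as known, the selection indicators as independent, and the category boundaries as non-random. We have not studied the effect of estimating the probabilities or the boundaries from the same cohort.

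## 5. Supplementary Material

The Supplementary Materials below contain the proof of Theorem 2.1 and the representation under (A1) alone.

---

# Supplementary Materials

## 1. Influence function and variance of the two-phase estimator

We prove Theorem 2.1 in four steps, dropping the index $d$ when only one group is involved. Write $I_c=I(C=c)$ and $\pi=\pi(Z)$. For a function $Y$ of one subject's variables, let $\mathbb P Y$ be its average over the group and let $\mathbb D Y=\mathbb P Y-E[Y]$. Since subjects are independent,
$$
E[(\mathbb D Y)^2]\le E[Y^2]/N_d.\tag{S.1}
$$
For a measure $F$, we write $Ff=\int f\,dF$.

**Step 1: One weight per subject.** The sum $\sum_i\omega_{d,ik}$ is the value for subject $k$ of
$$
\hat w=R\Big\{1+\frac{\hat a(C)}{\pi}\Big\},\qquad \hat a(c)=\frac{\mathbb P[(1-R)I_c]}{\mathbb P[RI_c/\pi]}.
$$
Define the measure $\hat F$ by $\hat Ff=\mathbb P[\hat w f(S)]$. Summing over $i$ and $j$ first in (2.1) gives
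$$
\hat\delta_{TPS}=\frac1{N_1N_0}\sum_{k,l}\hat w_{1k}\hat w_{0l}I(S_{1k}>S_{0l})=\hat F_1\hat p_0,\qquad \hat p_0(s)=\hat F_0\big((-\infty,s)\big).\tag{S.2}
$$
In every category that contains a selected subject,
$$
\mathbb P[\hat wI_c]=\mathbb P[RI_c]+\mathbb P[(1-R)I_c]=\mathbb P[I_c].\tag{S.3}
$$
Other categories have weight zero, so $0\le\hat p_0\le1$.

The population versions are $w=R\{1+a(C)/\pi\}$ and $F^*f=E[wf(S)]$. They satisfy
$$
E[w\mid Z,W]=\pi+a(C)\le2,\qquad E[w\mid C]=1.\tag{S.4}
$$
Hence $F^*$ is a probability measure, and $F^*f\le2E[f(S)]$ for $f\ge0$. Put
$$
p_0^*(s)=F_0^*\big((-\infty,s)\big),\qquad p_1^*(t)=F_1^*\big((t,\infty)\big),\qquad \delta^*=F_0^*p_1^*.
$$

**Step 2: A lemma for one group.** For bounded $f$, let $m_f=E[f(S)\mid C]$ and
$$
\phi(f)=m_f+w\{f(S)-m_f\}.
$$
The map $\phi$ is linear, and $E[\phi(f)]=F^*f$ by (S.4). If $f$ is random, then $m_f$, $F^*f$ and $\mathbb D\phi(f)$ are computed with $f$ held fixed.

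**Lemma.** *Assume (A1). Let $f=f_N$ and $g=g_N$ be measurable functions into $[0,1]$ with $E|f(S)-g(S)|\to0$. They may be random, provided that $(f,g)$ is independent of the group's data and its generic subject. Then*
$$
\hat Ff-F^*f=\mathbb D\phi(g)+o_p(N^{-1/2})=O_p(N^{-1/2}).
$$

*Proof.* By conditioning on $(f,g)$, we may apply (S.1) to functions that involve them. Let $n=N_d$, $q_c=E[I_c]$ and $v_c=E[I_c/\pi]$. Then $\kappa=\sum_cv_c/q_c^2$. The constant $\sum_cv_c=E[1/\pi]$ is at most $\kappa$ and is therefore finite. Consider
$$
B_c=\mathbb P[RI_c/\pi],\qquad U_c=\mathbb P[(1-w)I_c],\qquad T_c=\mathbb P[RI_c\{f(S)-m_f\}/\pi].
$$
Given $f$, their means are $q_c$, $0$ and $0$. Their variances are at most $v_c/n$, $2v_c/n$ and $v_c/n$, where the middle bound uses $(1-w)^2=1-R+Ra(C)^2/\pi^2$. By Chebyshev's inequality, the event that $B_c\ge q_c/2$ for every $c$ has probability at least $1-4\kappa/n\to1$.

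On this event, (S.3) gives $\mathbb P[\hat w\,m_f]=\mathbb P[m_f]$. Since $\hat a(c)-a(c)=U_c/B_c$, we obtain the identity
$$
\hat Ff=\mathbb P[m_f+\hat w\{f(S)-m_f\}]=\mathbb P\phi(f)+\sum_c\frac{U_cT_c}{B_c}.
$$
The last sum is at most $2\sum_c|U_cT_c|/q_c$ in absolute value. It is $o_p(n^{-1/2})$, because two applications of the Cauchy–Schwarz inequality give
$$
\sum_c\frac{E|U_cT_c|}{q_c}\le\frac{\sqrt2}{n}\sum_c\frac{v_c}{q_c}\le\frac{\sqrt{2\kappa E[1/\pi]}}{n}=o(n^{-1/2}).
$$

Next, $\mathbb P\phi(f)=F^*f+\mathbb D\phi(g)+\mathbb D\phi(f-g)$. The variable $M=1+2R/\pi$ is square integrable and does not depend on $N$. Since $1+w\le M$, for every bounded $h$ we have
$$|\phi(h)|\le M\{|h(S)|+|m_h|\}.$$
For $h=f-g$, the factor in braces is at most $2$ and has mean at most $2E|h(S)|\to0$. Dominated convergence gives $E[\phi(f-g)^2]\to0$, so $\mathbb D\phi(f-g)=o_p(n^{-1/2})$ by (S.1). Finally, $E[\phi(g)^2]\le4E[M^2]$, so $\mathbb D\phi(g)=O_p(n^{-1/2})$. ∎

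**Step 3: The bias.** For bounded non-random $f$,
$$
\begin{aligned}
F^*f-E[f(S)]&=E\big[\{R-E[R\mid C]\}f(S)\big]\\
&=E\big[\{E[R\mid V]-E[R\mid C]\}\{E[f(S)\mid V]-E[f(S)\mid C]\}\big].
\end{aligned}
$$
The first equality follows from (S.4). For the second, condition on $V$ and use (A2). Subtracting $E[f(S)\mid C]$ then changes nothing, because the first factor has mean zero given $C$.

Take $f=I(\cdot>t)$ for cases and $f=I(\cdot<t)$ for controls. Average the absolute value over $t$, distributed as the other group's score. The Cauchy–Schwarz inequality gives
$$
E|p_d^*(S_{1-d})-p_d(S_{1-d})|\le\varepsilon_d\rho_d.\tag{S.5}
$$
By Fubini's theorem, $F_0^*p_1=E[p_0^*(S_1)]$, and hence
$$\delta^*-\delta_0=F_0^*(p_1^*-p_1)+E[p_0^*(S_1)-p_0(S_1)].$$
From (S.4), (S.5) and (A3),
$$
|\delta^*-\delta_0|\le2\varepsilon_1\rho_1+\varepsilon_0\rho_0=o(N^{-1/2}).\tag{S.6}
$$

**Step 4: Cases first, then controls.** The lemma for the controls, with $f=g=I(\cdot<S_1)$, shows that $\hat p_0(S_1)-p_0^*(S_1)\to0$ in probability. The difference is bounded, so $E|\hat p_0(S_1)-p_0^*(S_1)|\to0$. Together with (S.5), this gives
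$$
E|\hat p_0(S_1)-p_0(S_1)|\to0,\qquad E|p_1^*(S_0)-p_1(S_0)|\to0.
$$
The function $\hat p_0$ depends only on the controls. We may therefore apply the lemma to the cases with $(f,g)=(\hat p_0,p_0)$, and to the controls with $(f,g)=(p_1^*,p_1)$:
$$
\begin{aligned}
\hat F_1\hat p_0&=F_1^*\hat p_0+\mathbb D_1\phi_1(p_0)+o_p(N^{-1/2}),\\
\hat F_0p_1^*&=\delta^*+\mathbb D_0\phi_0(p_1)+o_p(N^{-1/2}).
\end{aligned}
$$
Both $F_1^*\hat p_0$ and $\hat F_0p_1^*$ equal $\iint I(s>t)\,dF_1^*(s)\,d\hat F_0(t)$. Substituting the second line into the first, and using (S.2) and (S.6), yields
$$
\hat\delta_{TPS}-\delta_0=\mathbb D_1\phi_1(p_0)+\mathbb D_0\phi_0(p_1)+o_p(N^{-1/2}).\tag{S.7}
$$

It remains to express (S.7) in the notation of the theorem. By (2.2),
$$
\phi_d(p_{1-d})=R_d\,p_{1-d}(S_d)+(1-R_d)\,p(C_d)+\frac{R_d}{\pi_d(Z_d)}\psi_d(S_d).
$$
This differs from $\xi_d$ by $(1-R_d)\{p(V_d)-p(C_d)\}$. Jensen's inequality, applied to the average over $S_{1-d}$, bounds the second moment of the difference by $\varepsilon_d^2\to0$. By (S.1), we may replace $\phi_d(p_{1-d})$ by $\xi_d$ in (S.7).

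The last term of $\xi_d$ has mean $E[\psi_d(S_d)]=0$, and (A2) gives $E[(1-R_d)p(V_d)]=E[(1-R_d)p_{1-d}(S_d)]$. Hence $E[\xi_d]=E[p_{1-d}(S_d)]=\delta_0$, which proves (2.3).

The summands in (2.3) are independent and centered, so the two averages have total variance (2.4). Moreover, $|\xi_d-\delta_0|\le M_d$, a square integrable bound that does not depend on $N$. Lindeberg's condition therefore holds whenever $\liminf N\sigma_N^2>0$, and asymptotic normality follows. ∎

## 2. Representation under (A1) alone

Steps 1 and 2 use neither (A2) nor (A3), and nor does the convergence $E|\hat p_0(S_1)-p_0^*(S_1)|\to0$ in Step 4. Under (A1) alone, we may therefore apply the lemma to the cases with $(f,g)=(\hat p_0,p_0^*)$ and to the controls with $f=g=p_1^*$. The same substitution gives
$$
\hat\delta_{TPS}-\delta^*=\mathbb D_1\phi_1(p_0^*)+\mathbb D_0\phi_0(p_1^*)+o_p(N^{-1/2}).\tag{S.8}
$$
If (A2) also holds, the inequality in (S.6) bounds $|\delta^*-\delta_0|$ for any choice of categories.
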